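\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hD}{\hat{\Delta}}
\newcommand{\hmu}{\hat{\mu}}

\title{A Short Regret Analysis of the LinIMED Algorithms\\ for Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The LinIMED algorithms of Bian and Tan carry the Indexed Minimum Empirical Divergence (IMED) rule over to linear bandits. Their regret in dimension $d$ over $T$ rounds is $O(d\sqrt T\log^{3/2}T)$ for the first two variants and $O(d\sqrt T\log T)$ for the third. The original proofs treat the variants separately and rely on repeated peeling. We derive all three bounds from one deterministic inequality, which bounds the regret of a round in terms of the confidence width of the arm pulled. The elliptical potential lemma then finishes the proof, as it does for LinUCB. The same argument removes an assumption on the regularizer, sharpens the bound for the second variant, and gives gap-dependent bounds. An example shows that the resulting worst-case rates are tight for these algorithms.
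\end{abstract}

\section{Introduction}

In a stochastic linear bandit, a learner repeatedly picks an arm from a set that may change over time. Each arm comes with a context in $\mathbb R^d$, and its mean reward is an unknown linear function of that context. Optimistic algorithms for this problem have a very short analysis \citep{abbasi2011}. With high probability, the regret of a round is at most twice the confidence width of the arm pulled, and a determinant identity bounds the sum of the squared widths. This paper shows that the linear versions of the IMED algorithm \citep{honda2015} can be analyzed almost as quickly.

\subsection{Motivation and Related Work}

\citet{bian2024} introduced LinIMED-1, LinIMED-2 and LinIMED-3. Their main result, stated as their Theorems~1--3, consists of the regret bounds in Table~\ref{tab:compare}. For each of the first two variants, they split the regret into four terms using two tuned thresholds. They then peel over the size of the instantaneous regret, down to a third threshold, and count the rounds in each layer. One term needs a second, nested peeling over the amount by which the best arm is underestimated. The third variant has its own decomposition and peeling. We know of no other proof of these bounds. \citet{balagopalan2025} later analyzed a related randomized algorithm, LinMED, and listed the gap-dependent regret of LinIMED as unknown.

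\begin{table}[ht]
\centering
\begin{tabular}{|l||l|l|}
\hline
 & \citet{bian2024} & This paper\\ \hline
LinIMED-1 & $O(d\sqrt T\log^{3/2}T)$ & $O(d\sqrt T\log^{3/2}T)$\\ \hline
LinIMED-2 & $O(d\sqrt T\log^{3/2}T)$ & $O\big(d\sqrt T\log T\,\sqrt{\log\min\{T,\,d\log T\}}\big)$\\ \hline
LinIMED-3 & $O(d\sqrt T\log T)$ & $O(d\sqrt T\log T)$\\ \hline
\end{tabular}
\caption{Expected regret bounds for the LinIMED algorithms with varying arm sets}
\label{tab:compare}
\end{table}

Our proof handles the three variants together, with no peeling and no parameters to tune. It replaces the index $I$ by the score $e^{-I/2}$, which lives on the same scale as the rewards. The inequality $e^{-z^2/2}\ge 1-z$ then shows that LinIMED-1 and LinIMED-2 are implicitly optimistic: the best empirical mean plus the largest score is an upper confidence bound on the best true mean. This one line replaces the nested peeling.

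The only other inputs are the confidence ellipsoid and the elliptical potential lemma. Both hold for every policy, and we include their short proofs. \citet{bian2024} also bound the regret of a different algorithm, SupLinIMED, by a reduction to \citet{chu2011}. We do not revisit that reduction.

\section{Problem Statement}

\paragraph{Notations:} We write $\|x\|_V=\sqrt{x^\top Vx}$ for a positive definite matrix $V$. The symbols $\wedge$ and $\vee$ stand for minimum and maximum. Logarithms are natural.

\paragraph{The Stochastic Linear Bandit Model:} In round $t=1,\dots,T$, the learner sees a finite or infinite arm set $\mathcal A_t$ with contexts $x_{t,a}\in\mathbb R^d$. Arm $a$ has mean $\mu_{t,a}=\langle\theta^*,x_{t,a}\rangle$, where $\theta^*$ is unknown. The learner pulls an arm $A_t$, whose context we call $X_t$, and observes $Y_t=\langle\theta^*,X_t\rangle+\eta_t$. The noise is conditionally $R$-sub-Gaussian for some $R>0$:
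\[
\EE[e^{\xi\eta_t}\mid\mathcal F_t]\le e^{\xi^2R^2/2}\qquad\text{for all }\xi\in\mathbb R,
\]
where $\mathcal F_t$ is generated by the history up to and including the choice of $A_t$. As in \citet{bian2024}, the maxima and minima over arms below are assumed to be attained. Let $a_t^*$ maximize $\mu_{t,a}$. The instantaneous regret is $\Delta_t=\mu_{t,a_t^*}-\mu_{t,A_t}$, and the expected regret is $R_T=\EE\sum_{t=1}^T\Delta_t$.

\begin{assumption}\label{ass}
There are $L,S>0$ such that $\|\theta^*\|\le S$, $\|X_t\|\le L$, and $\mu_{t,a_t^*}-\mu_{t,a}\le1$ for all $t$ and all $a\in\mathcal A_t$.
\end{assumption}

\section{Description of the LinIMED Algorithms}

Fix $\lambda>0$ and $C\ge1$. The algorithms maintain the ridge regression quantities
\[
V_t=\lambda I+\sum_{r=1}^tX_rX_r^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{r=1}^tY_rX_r .
\]
In round $t$, arm $a$ has empirical mean $\hmu_{t,a}=\langle\hat\theta_{t-1},x_{t,a}\rangle$ and width $w_{t,a}=\sqrt{\beta_{t-1}}\,\|x_{t,a}\|_{V_{t-1}^{-1}}$, where
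\[
\sqrt{\beta_{t-1}}=R\sqrt{d\log\big(t^2(1+(t-1)L^2/\lambda)\big)}+\sqrt\lambda S .
\]
This is the radius of \citet{bian2024} with the confidence parameter $\gamma=1/t^2$ used in all three of their proofs.

LinIMED-1 and LinIMED-2 rank the arms by $U_{t,a}=\hmu_{t,a}$, and LinIMED-3 ranks them by $U_{t,a}=\hmu_{t,a}+w_{t,a}$. The \emph{leader} $b_t$ is an arm maximizing $U_{t,a}$, and the empirical gap of arm $a$ is $\hD_{t,a}=U_{t,b_t}-U_{t,a}$. The indices are
\[
I_{t,a}=\frac{\hD_{t,a}^2}{w_{t,a}^2}-\log w_{t,a}^2\quad(a\ne b_t),
\qquad
I_{t,b_t}=\big(-\log w_{t,b_t}^2\big)\wedge
\begin{cases}
+\infty&\text{(LinIMED-1)},\\
\log T&\text{(LinIMED-2)},\\
\log\big(C/\max_a\hD_{t,a}^2\big)&\text{(LinIMED-3)}.
\end{cases}
\]
Here $-\log0$ and fractions with denominator zero are read as $+\infty$. The algorithm pulls an arm of smallest index. All ties are broken arbitrarily.

Equivalently, it pulls an arm of largest \emph{score} $s_{t,a}=e^{-I_{t,a}/2}$. Explicitly,
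\begin{equation}\label{eq:score}
s_{t,a}=w_{t,a}\exp\Big(-\frac{\hD_{t,a}^2}{2w_{t,a}^2}\Big)\quad(a\ne b_t),
\qquad
s_{t,b_t}=w_{t,b_t}\vee
\begin{cases}
0&\text{(LinIMED-1)},\\
1/\sqrt T&\text{(LinIMED-2)},\\
\max_a\hD_{t,a}/\sqrt C&\text{(LinIMED-3)}.
\end{cases}
\end{equation}

\subsection{Relation to Expected Improvement}

The score in \eqref{eq:score} resembles the expected improvement criterion of Bayesian optimization, which \citet{tranthe2022} adapted to linear bandits. Our proof follows the outline that \citet{wang2014}, building on \citet{bull2011}, used for that criterion. They split the regret at the best empirical mean, compare the chosen point with the optimum and with the leader, and sum the posterior variances. Our contribution is to show that this outline applies to the exponentiated LinIMED index, and that it yields the exact worst-case order of each variant.

\subsection{Relation to Earlier Bandit Analyses}

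Reading deterministic inequalities off the index rule is standard for IMED with finitely many arms; see \citet[Lemmas~7 and~8]{saber2021}. From \citet{bian2024} we keep the idea of bounding the width of the LinIMED-1 leader from below by using nonnegative means and the Cauchy--Schwarz inequality. For LinIMED-3, the two comparisons we make also appear in their proof, and our saving there is that we sum them directly. Logarithmic factors that depend on the current width, like the one we obtain for LinIMED-2, were used by \citet{li2019} to sharpen SupLinUCB.

\section{Theorem Statements}

Throughout, $T\ge3$, and the $O(\cdot)$ notation hides constants depending only on $R,L,S,\lambda$ and $C$.

\begin{theorem}\label{thm:1}
Suppose that Assumption~\ref{ass} holds and that $\mu_{t,a}\ge0$ for all $t$ and all $a\in\mathcal A_t$. Then LinIMED-1 satisfies
\[
R_T=O\big(d\sqrt T\log^{3/2}T\big).
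\]
\end{theorem}

\begin{theorem}\label{thm:2}
Suppose that Assumption~\ref{ass} holds. Then LinIMED-2 satisfies
\[
R_T=O\Big(d\sqrt T\log T\,\sqrt{\log\big(T\wedge (d\log T)\big)}\Big),
\]
and in particular $R_T=O(d\sqrt T\log^{3/2}T)$.
\end{theorem}

\begin{theorem}\label{thm:3}
Suppose that Assumption~\ref{ass} holds. Then LinIMED-3 satisfies
\[
R_T=O\big(d\sqrt T\log T\big).
\]
\end{theorem}

These statements contain Theorems~1--3 of \citet{bian2024}, which assume in addition that $\sqrt\lambda S\ge1$. A version with explicit constants is given in \eqref{eq:final}. Two supplements, not needed for the theorems, are in the appendix: gap-dependent bounds (Appendix~\ref{app:gap}) and matching lower bounds for the three algorithms (Appendix~\ref{app:tight}).

\section{Proof of Theorems~\ref{thm:1}--\ref{thm:3}}

Put $\kappa=\sqrt{1+TL^2/\lambda}$, so that $V_t\preceq\lambda\kappa^2I$ for $t\le T$. We first record two standard facts \citep[Theorem~2 and Lemma~11]{abbasi2011}. They hold for any policy under Assumption~\ref{ass}, and Appendix~\ref{app:standard} proves them in the form used here.

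\begin{lemma}[Confidence ellipsoid]\label{lem:conf}
The event $B_t=\{\|\hat\theta_{t-1}-\theta^*\|_{V_{t-1}}\le\sqrt{\beta_{t-1}}\}$ has probability at least $1-t^{-d}$. On $B_t$, every arm satisfies $|\hmu_{t,a}-\mu_{t,a}|\le w_{t,a}$.
\end{lemma}

\begin{lemma}[Elliptical potential]\label{lem:pot}
We have $\sum_{t=1}^T\big(1\wedge\|X_t\|_{V_{t-1}^{-1}}^2\big)\le4d\log\kappa$.
\end{lemma}

Everything specific to LinIMED is in the next lemma.

\begin{lemma}[Regret of one round]\label{lem:round}
Let $v_t=1\wedge w_{t,A_t}$, and let $H_t$ equal $(1+\kappa)^2$, $1+Tv_t^2$ and $C$ for LinIMED-1, 2 and 3, respectively. Under the hypotheses of the corresponding theorem, on $B_t$,
\[
\Delta_t\le\big(4+\sqrt{\log H_t}\big)\,v_t+1/\sqrt T .
\]
\end{lemma}

\begin{proof}
We drop the subscript $t$ and write $A$, $b$ and $*$ for the pulled arm, the leader and the best arm. Since $\Delta\le1\le H$, we may assume that $w_A\le1$, so that $v=w_A$. The lemma follows from the two inequalities
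\begin{align}
\Delta&\le\hD_A+2v+1/\sqrt T,\label{eq:one}\\
\hD_A&\le\big(2\vee\sqrt{\log H}\big)\,v.\label{eq:two}
\end{align}

\emph{Proof of \eqref{eq:one}: comparison with the best arm.} Since $e^{-z^2/2}\ge1-z$ for $z\ge0$, the scores in \eqref{eq:score} satisfy $s_a\ge w_a-\hD_a$ for every arm $a$. For LinIMED-1 and LinIMED-2, we also have $s_*\le s_A\le v+1/\sqrt T$. Hence
\[
\mu_*\le\hmu_*+w_*=\hmu_b+(w_*-\hD_*)\le\hmu_b+s_*\le\hmu_A+\hD_A+v+1/\sqrt T .
\]
For LinIMED-3, we have directly $\mu_*\le U_*\le U_b=\hmu_A+\hD_A+v$. In both cases, $\hmu_A\le\mu_A+v$ gives \eqref{eq:one}.

\emph{Proof of \eqref{eq:two}: comparison with the leader.} Suppose that $\hD_A>2v$, so that $A\ne b$. We claim that $s_b>v/\sqrt H$.
\begin{itemize}
\item For LinIMED-3, $s_b\ge\hD_A/\sqrt C>v/\sqrt C$.
\item For LinIMED-2, $s_b\ge1/\sqrt T>v/\sqrt{1+Tv^2}$.
\item For LinIMED-1, $\|\theta^*\|_{V_{t-1}}\le\kappa\sqrt\lambda S\le\kappa\sqrt{\beta_{t-1}}$, so $\mu_b\le\kappa w_b$ by the Cauchy--Schwarz inequality. Also $\hmu_A\ge\mu_A-v\ge-v$. Thus $2v<\hmu_b-\hmu_A\le(1+\kappa)w_b+v$, and so $s_b=w_b>v/(1+\kappa)$.
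\end{itemize}
This proves the claim. Now $s_A\ge s_b>0$ forces $v>0$, and
\[
v\exp\big(-\hD_A^2/(2v^2)\big)=s_A\ge s_b>v/\sqrt H
\]
rearranges to $\hD_A<v\sqrt{\log H}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:1}--\ref{thm:3}]
The sequence $\beta_t$ is increasing and $\beta_T=O(d\log T)$. By Lemma~\ref{lem:pot} and $v_t\le1$,
\begin{equation}\label{eq:M}
\sum_{t=1}^Tv_t^2\le M:=T\wedge\big(4d(1\vee\beta_T)\log\kappa\big)=O(d^2\log^2T).
\end{equation}
Hence the average of $H_1,\dots,H_T$ is at most $\bar H$, where $\bar H$ equals $(1+\kappa)^2$, $1+M$ and $C$ for the three variants, respectively. By concavity, $\sum_t\log H_t\le T\log\bar H$. Now use Lemma~\ref{lem:round} on $B_t$, the bound $\Delta_t\le1$ off $B_t$, and the Cauchy--Schwarz inequality:
\begin{align}
R_T&\le\EE\sum_{t=1}^T\big(4+\sqrt{\log H_t}\big)v_t+\sqrt T+\sum_{t=1}^Tt^{-d}\notag\\
&\le\Big(4+\sqrt{\log\bar H}\Big)\sqrt{TM}+\sqrt T+1+\log T.\label{eq:final}
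\end{align}
Here $\sqrt{TM}=O(d\sqrt T\log T)$. The quantity $\log\bar H$ is $O(\log T)$ for LinIMED-1, $O\big(\log(T\wedge(d\log T))\big)$ for LinIMED-2, and $O(1)$ for LinIMED-3.
\end{proof}

\section{Future Work}

The lower bounds in Appendix~\ref{app:tight} use arm sets that change over time, so they leave open whether the logarithmic factors can be reduced for a fixed arm set. It would also be useful to have an analogue of Lemma~\ref{lem:round}, in conditional expectation, for randomized rules such as LinMED.

\appendix

\section{Proofs of the Standard Lemmas}\label{app:standard}

Both arguments follow \citet{abbasi2011}.

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
Let $V=V_{t-1}$, $Z=\sum_{r<t}\eta_rX_r$ and $\rho=1+(t-1)L^2/\lambda$. For each $\xi\in\mathbb R^d$, conditioning on one round at a time gives
\[
\EE\exp\Big(\frac{\langle\xi,Z\rangle}{R}-\frac12\sum_{r<t}\langle\xi,X_r\rangle^2\Big)\le1 .
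\]
Averaging over $\xi\sim\mathcal N(0,\lambda^{-1}I)$ and completing the square yields
\[
\EE\Big[(\lambda^d/\det V)^{1/2}\exp\big(\|Z\|_{V^{-1}}^2/(2R^2)\big)\Big]\le1 .
\]
Since $\det V\le(\lambda\rho)^d$, Markov's inequality gives $\PP\big(\|Z\|_{V^{-1}}^2>R^2d\log(t^2\rho)\big)\le t^{-d}$. Moreover $\hat\theta_{t-1}-\theta^*=V^{-1}(Z-\lambda\theta^*)$, so $\|\hat\theta_{t-1}-\theta^*\|_V\le\|Z\|_{V^{-1}}+\sqrt\lambda S$. This proves the first assertion. The second is the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
With $y_t=\|X_t\|_{V_{t-1}^{-1}}^2$, we have $1\wedge y_t\le2\log(1+y_t)=2\log(\det V_t/\det V_{t-1})$. The sum telescopes to $2\log(\det V_T/\lambda^d)\le4d\log\kappa$.
\end{proof}

\section{Gap-Dependent Regret Bounds}\label{app:gap}

\begin{corollary}
In addition to the hypotheses of the corresponding theorem, suppose that every nonzero gap $\mu_{t,a_t^*}-\mu_{t,a}$ is at least $\Delta_{\min}\in(0,1]$. Then $R_T=O(d^2\log^3T/\Delta_{\min})$ for LinIMED-1 and LinIMED-2, and $R_T=O(d^2\log^2T/\Delta_{\min})$ for LinIMED-3.
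\end{corollary}

\begin{proof}
On $B_t$, Lemma~\ref{lem:round} gives $\Delta_{\min}\Delta_t\le\Delta_t^2\le2(4+\sqrt{\log H_t})^2v_t^2+2/T$. Here $\log H_t$ is $O(\log T)$ for the first two variants and $O(1)$ for the third. Sum over $t$ using \eqref{eq:M}. The rounds in which $B_t$ fails add at most $1+\log T$ in expectation.
\end{proof}

\section{Tightness of Theorems~\ref{thm:1}--\ref{thm:3}}\label{app:tight}

The example below uses geometrically growing contexts. \citet{li2019} used such contexts to show that the elliptical potential lemma is tight.

\begin{proposition}
Let $R=L=S=\lambda=1$, let $T$ be even and larger than an absolute constant, and let $2\le d\le T^{1/4}$. Let $q$ equal $\frac12\log T$, $\log(d\log T)$ and $\frac14$ for LinIMED-1, 2 and 3, respectively. For each variant there is an instance with nonnegative means, satisfying Assumption~\ref{ass}, on which
\[
R_T=\tfrac12\sqrt{d(d-1)\,q\,T}\,\log T .
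\]
\end{proposition}

\begin{proof}
Take $\theta^*=e_1$ and zero noise. Put $u=(d-1)(\log T)/T$ and $g=\sqrt{qud\log T}$. In each of the first $T/2$ rounds, offer only the context $e_1$. For $t>T/2$, write $t-1-T/2=k(d-1)+(i-2)$ with integers $k\ge0$ and $2\le i\le d$, and offer the two contexts
\[
ge_1\qquad\text{and}\qquad y_t=\sqrt{u(1+u)^k}\,e_i ,
\]
whose means are $g$ and $0$. For large $T$ we have $q\le\frac12\log T$, so $g^2\le T^{-1/2}\log^3T\le1$. Also $\|y_t\|^2\le ue^{uk}\le u\sqrt T\le1$. Thus Assumption~\ref{ass} holds.

We show by induction that the algorithm pulls $y_t$ in every round $t>T/2$, which gives the stated regret $Tg/2$. Suppose it has done so before round $t$. Then $\hat\theta_{t-1}=\frac{T}{T+2}e_1$, and $V_{t-1}$ is diagonal with first entry $1+T/2$ and $i$th entry $(1+u)^k$. Let $w$ and $w'$ be the widths of $y_t$ and $ge_1$. Since $\beta_{t-1}\ge3d\log t\ge d\log T$,
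\[
w^2=\beta_{t-1}u\ge ud\log T=\frac{g^2}{q},
\qquad
\Big(\frac{w'}{w}\Big)^2=\frac{qd\log T}{1+T/2}<T^{-1/2}\le e^{-q}\wedge\frac14 .
\]

For LinIMED-1 and LinIMED-2, the leader is $ge_1$, and the empirical gap of $y_t$ is at most $g$. The score of $y_t$ is therefore at least $we^{-q/2}>w'$. For LinIMED-2 we also have $we^{-q/2}\ge\sqrt u>1/\sqrt T$. So $y_t$ has the strictly larger score in both cases.

For LinIMED-3, we have $g\le w/2$ and $w'<w/2$, so $y_t$ is the leader. Its score is at least $w$, while the score of $ge_1$ is at most $w'<w$.
\end{proof}

\end{document}
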